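\documentclass[11pt]{article}
\usepackage{times}
\usepackage{latexsym}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}\,}

\begin{document}

\begin{center}
{\Large\textbf{Oblivious Image Labeling with Indivisible Labels\\[3pt] Needs Superlinear Energy on a Mesh}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.3in}

\centerline{\textbf{Abstract}}
\medskip

\noindent
An $n\times n$ mesh with one active processor at a time can label the connected components of an image in $\Theta(n^2)$ time by depth-first search.
Stout asked for the optimal time when the pattern of activity is oblivious, i.e., independent of the image.
We prove that if labels are indivisible, so that they can be copied but not split up or encoded together, then every oblivious algorithm uses $\omega(n^2)$ energy.
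This holds for any number of active processors, and even if every processor is told the image in advance.
The proof gives no explicit rate of growth, but the true rate is slow: we give a randomized oblivious algorithm, with indivisible labels and one active processor, that takes $O(n^2\log\log n)$ time and succeeds with high probability.
The previous oblivious bound was $O(n^2\log n)$.
\bigskip

\section{Introduction}

Meshes of small processors have long been used for image processing, and component labeling is one of their basic tasks~\cite{NaSa}.
Classical mesh algorithms keep every processor running, which a large chip cannot afford.
Stout~\cite{Stout06,Stout22} studied algorithms in which only $s$ processors are active at once, describing them as $s$ ``squirrels'' carrying words around the mesh.
Some of these algorithms follow routes fixed in advance, so the power could be switched by a timetable.
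His linear-energy algorithms for labeling, and for broadcasting within components, instead follow the shapes in the image.
He notes in~\cite{Stout22} that a fixed route suffices for labeling in $O(n^2\log n)$ time, and closes by asking for the optimal time of one squirrel on a fixed route.

This paper shows that, for indivisible labels, the answer is neither $\Theta(n^2)$ nor, if the squirrel may toss coins, $\Theta(n^2\log n)$.
The main result is the lower bound.
Indivisibility is a familiar assumption in lower bounds for data movement~\cite{AgVi}, and both of the labeling algorithms just mentioned satisfy it.

We know of no earlier superlinear bound for this problem.
The usual energy bounds on a grid add up the distances that data must travel~\cite{Spatial,Stout22}.
They cannot help here, since for any one image $O(n^2)$ movement is enough.
Instead we prove a structure theorem for timetables of linear size.
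At large scales such a timetable consists of countably many sweeps, each resembling a raster scan, together with a remainder that can carry substantial traffic along long straight lines in only countably many directions.
We then construct an image whose components twist so as to defeat each of the main sweeps many times over.

The closest idea we know of is in lower bounds for the universal traveling salesman problem, where a fixed ordering of the plane is made to backtrack at many scales along one line~\cite{BeGr,HKL,Kravaris}.
Here a pixel can be visited repeatedly and a label can branch and take detours, so those bounds do not apply.
Our image is a relative of the Venetian blind construction~\cite{Falconer}, and the limit we take is a local limit in the sense of~\cite{BeSc}.

Section~\ref{sec:fund} gives the model and states the lower bound.
Section~\ref{sec:structure} analyzes timetables of linear size, and Section~\ref{sec:image} constructs the image and completes the proof.
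Section~\ref{sec:upper} gives the $O(n^2\log\log n)$ algorithm, and Section~\ref{sec:final} discusses what remains open.

\section{Fundamentals}\label{sec:fund}

We use the model of~\cite{Stout22}.
An $n\times n$ mesh, with $n$ a power of 2, holds one pixel per processor.
A processor stores a fixed number of $\Theta(\log n)$-bit words and communicates with its 4 neighbors.
A \textit{visit} is a time step of one processor during which it computes, sends, or receives.
The \textit{energy} is the number of visits, and the \textit{peak power} is the largest number of simultaneous visits.
For a single squirrel, energy and time are proportional.

A \textit{figure} is a connected component of pixels of one color, where pixels are adjacent if they share an edge.
Its \textit{leader} is its first pixel in z-order, the order that lists the quadrants of a square one after another, recursively.
\textit{Labeling} gives all pixels of a figure the same label, with different labels for different figures.
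\textit{Broadcast} copies a value from each leader to the rest of its figure.
\textit{Reduction} brings to each leader the product, in a commutative semigroup, of the values at its figure's pixels.

\subsection{Oblivious Algorithms}

An algorithm is \textit{oblivious} if its set of visits depends only on $n$.
What is carried may depend on the image and on random bits.
Labels, or broadcast values, are \textit{indivisible} if each originates at one processor, reaches another only by being copied from a neighbor, and at most $w$ of them are present at any visit, for a constant $w$.
For reduction the term also requires that values are only copied and multiplied, with the semigroup treated as a black box.

Split each time step into a sending half followed by a receiving half, and order simultaneous visits arbitrarily.
This at most doubles the number of visits and gives a totally ordered sequence of them, called a \textit{schedule}.
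A \textit{trail} is an increasing sequence of visits in which consecutive ones are at equal or adjacent pixels.
A schedule is \textit{$w$-universal} if, for every black/white image, each figure $F$ can be given an origin pixel $o_F$ and a set of visits $T_F$ so that
\begin{enumerate}
\item every pixel of $F$ other than $o_F$ is reached from $o_F$ by a trail in $T_F$, and
\item no visit belongs to more than $w$ of the sets $T_F$.
\end{enumerate}

\begin{theorem}\label{thm:main}
For each fixed $w$, a $w$-universal schedule for the $n\times n$ mesh has $\omega(n^2)$ visits.
\end{theorem}

The proof occupies Sections~\ref{sec:structure} and~\ref{sec:image}.

\begin{corollary}\label{cor:main}
An oblivious algorithm for labeling, broadcast, or reduction with indivisible labels or values uses $\omega(n^2)$ energy, and hence $\omega(n^2/s)$ time with peak power $s$.
This holds even if the image is black/white and known to every processor, and even if the algorithm merely succeeds with positive probability on each image.
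\end{corollary}
\textit{Proof:\,}
Fix a successful run on the given image.
For labeling and broadcast let $T_F$ consist of the visits at which the final label or value of $F$ is present.
For reduction use the free commutative semigroup on the pixels, and let $T_F$ consist of the visits holding a product of pixels of $F$ alone.
Each other pixel of $F$ has a trail in $T_F$ to the leader, so the reversed schedule is $w$-universal.
$\Box$

\medskip
Thus, with indivisible values, neither the $\Theta(n^2)$ labeling algorithm of~\cite{Stout22} nor its $\Theta(n^2/s)$ broadcast and reduction algorithms have oblivious counterparts.

\subsection{Standard Results}

Distances are Euclidean, and $B(x,\rho)$ is the disc with center $x$ and radius $\rho$.
We use the following facts.

\textit{Ergodic theorems}~\cite{Krengel}.
A translation invariant distribution of configurations on $\mathbb{Z}^2$ is a mixture of ergodic ones.
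If $(Y_y)$ is a translation invariant, ergodic, integrable random field, and $\varphi$ is continuous and decays exponentially, then almost surely
$R^{-2}\sum_y Y_y\,\varphi((y-x)/R)\to \E Y_0\int\varphi$ for every $x$ as $R\to\infty$.
(This follows from the usual statement for rectangles by approximating $\varphi$ with step functions.)

\textit{Banach--Saks theorem.}
A bounded sequence in a Hilbert space has a subsequence such that the averages of its first $M$ terms converge in norm as $M\to\infty$.

\textit{Vitali covering lemma}~\cite{Falconer}.
A family of discs in a bounded region has a disjoint subfamily which covers the whole family when its radii are multiplied by 5.

\section{Schedules of Linear Length}\label{sec:structure}

Suppose that Theorem~\ref{thm:main} is false, so there are $w$-universal schedules of length $O(n^2)$ for infinitely many $n$.
Translate each so that a uniformly random pixel becomes $(0,0)$.
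The \textit{pattern} in a square $Q$ of pixels is the subsequence of visits to $Q$.
For fixed $Q$ it has bounded expected length, and $Q$ lies inside the mesh with probability tending to 1.
Hence along a subsequence of the values of $n$ the distribution of the pattern converges for every $Q$.

The limits define a random infinite schedule, with finitely many visits at each pixel of $\mathbb{Z}^2$ and a total order on all of the visits.
Its distribution is translation invariant, and almost surely
\begin{quote}
(U)\quad every pixel is visited, and the pattern in every square is a translate of the pattern in some square of a $w$-universal schedule.
\end{quote}
Pass to an ergodic component in which (U) holds almost surely and the expected number $c$ of visits per pixel is finite.
All expectations below refer to this schedule, and events of probability 0 are ignored.

Let $x(e)$ be the position of visit $e$.
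A measurable function $h$ of the schedule and a visit is \textit{stationary} if translating both leaves it unchanged.
Put $\langle h\rangle=\E\sum_{x(e)=(0,0)}h(e)$.
This is integration against a measure of total mass $c$, and the expected sum of $h$ over the visits to $Q$ is $\langle h\rangle|Q|$.
The \textit{density} of a stationary set of visits $S$ is $\langle 1_S\rangle$.

\subsection{Sweeps}

We measure time near a point by the fraction of nearby visits that have already occurred.
Let $\phi(z)=\exp(-\sqrt{1+|z|^2})$, and for a set $S$ of visits, $R\ge1$, and $x\in\mathbb{R}^2$ put
\[
P_{R,x}(S)=\frac{1}{Z_R(x)}\sum_{e\in S}\phi\Big(\frac{x(e)-x}{R}\Big),
\]
where $Z_R(x)$ is the same sum over all visits.
The gradient and Hessian of $\log\phi$ have norm at most 1, so
\begin{equation}\label{eq:smooth}
|\nabla_x P_{R,x}(S)|\le \frac{2}{R}P_{R,x}(S),\qquad \|\nabla_x^2 P_{R,x}(S)\|=O(R^{-2}).
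\end{equation}
For a trail $\pi=(e_0,\ldots,e_\ell)$ with positions $x_0,\ldots,x_\ell$, define its \textit{duration} at scale $R$ to be
\[
d_R(\pi)=R\sum_{i<\ell}P_{R,x_{i+1}}\big(\{e: e_i<e\le e_{i+1}\}\big)\ \ge 0 .
\]

\begin{proposition}\label{prop:clock}
There are stationary functions $\tau\in[0,1]$ and $u\in\mathbb{R}^2$, positive integers $R_1<R_2<\cdots$, and stationary functions $\delta_M\ge0$ with $\langle\delta_M\rangle\to0$, such that:
\begin{enumerate}
\item[(a)] If $e<e'$ then $|u(e')-u(e)|\le2(\tau(e')-\tau(e))$. In particular $\tau$ is nondecreasing.
\item[(b)] $u(e)=0$ unless $\tau(e)$ is one of the countably many numbers $t$ for which $\{\tau=t\}$ has positive density.
\item[(c)] For every $M$ and every trail $\pi$ as above,
\[
\frac1M\sum_{j\le M}d_{R_j}(\pi)\ \le\ R_M+\sum_{i<\ell}u(e_i)\cdot(x_{i+1}-x_i)+\sum_{i<\ell}\delta_M(e_i).
\]
\end{enumerate}
\end{proposition}
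\textit{Proof:\,}
Let $S_e=\{e':e'\le e\}$.
Put $\tau_R(e)=P_{R,x}(S_e)$ and $u_R(e)=-R\,\nabla_xP_{R,x}(S_e)$, both evaluated at $x=x(e)$.
These are stationary, with $0\le\tau_R\le1$ and $|u_R|\le2$.
By Banach--Saks there are $R_1<R_2<\cdots$ such that the average $(\bar\tau_M,\bar u_M)$ of $(\tau_{R_j},u_{R_j})$ over $j\le M$ converges in $L^2$ to a limit $(\tau,u)$.
Along a subsequence of the $M$ it converges almost surely at every visit.

For fixed $e<e'$, applying (\ref{eq:smooth}) to $S_{e'}\setminus S_e$ and to $S_e$ gives
\[
|u_R(e')-u_R(e)|\le2(\tau_R(e')-\tau_R(e))+O(|x(e')-x(e)|/R).
\]
Averaging and taking the limit proves (a).

For (b), take rationals $s<\tau(e)<t$, and let $S=\{\tau\le s\}$ and $S'=\{s<\tau\le t\}$.
By (a), $S\subseteq S_e\subseteq S\cup S'$.
Since $\int\nabla\phi=0$, the ergodic theorem gives $R\,\nabla_xP_{R,x}(S)\to0$, and it also gives $P_{R,x}(S')\to\langle1_{S'}\rangle/c$.
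By (\ref{eq:smooth}), $\limsup|u_R(e)|\le2\langle1_{S'}\rangle/c$.
This can be made arbitrarily small unless the level set of $\tau$ containing $e$ has positive density.

For (c), Taylor's theorem shows that $R(\tau_R(e_{i+1})-\tau_R(e_i))$ equals the $i$th term of $d_R(\pi)$, minus $u_R(e_i)\cdot(x_{i+1}-x_i)$, plus $O(1/R)$.
These differences sum to at most $R$.
Averaging over $R_1,\ldots,R_M$ gives (c), with $\delta_M=|\bar u_M-u|+O(\frac1M\sum_{j\le M}1/R_j)$.
$\Box$

\medskip
On a level set $A=\{\tau=t\}$ of positive density, $u$ has a constant value $u_A$, which by ergodicity is not random.
If $u_A\ne0$ we call $A$ a \textit{sweep}, and the direction perpendicular to $u_A$ its \textit{front}.
There are at most countably many sweeps, each is an interval of the schedule, and their densities sum to at most $c$.
A visit in no sweep is \textit{stray}, and has $u=0$.
For example, a raster scan from bottom to top gives one sweep, with $u_A$ pointing up.
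If rows and columns are scanned one at a time in random order then every visit is stray.

A \textit{load} in $Q$ is a family of trails within $Q$, possibly depending on the schedule, that uses no visit more than $w$ times.
The \textit{retreat} of a trail in a sweep $A$ is the component of its displacement in the direction of $-u_A$.

\begin{proposition}\label{prop:retreat}
Let $A$ be a sweep and $\epsilon>0$.
If $k$ is sufficiently large then, for every square $Q$, any load in $Q$ whose trails lie in $A$ and each retreat at least $k$ has expected total retreat at most $\epsilon|Q|$.
\end{proposition}
\textit{Proof:\,}
If a trail in $A$ has retreat $y$ then $|u_A|y\le R_M+\sum\delta_M(e_i)$, by Proposition~\ref{prop:clock}(c).
For $y\ge 2R_M/|u_A|$ this gives $y\le2\sum\delta_M(e_i)/|u_A|$.
So for $k\ge2R_M/|u_A|$ the expected total is at most $2w\langle\delta_M\rangle|Q|/|u_A|$.
Take $M$ large.
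$\Box$

\subsection{Stray Visits}

Randomly ordered rows and columns can carry labels along long horizontal and vertical lines.
In general there can be only countably many such directions.

\begin{proposition}\label{prop:stray}
For all but countably many directions $\theta$, the following holds for all $r,\epsilon>0$ and all sufficiently large $k$.
Take any load, in any square $Q$, whose trails have at least $k$ visits each, and assign to each trail a line of direction $\theta$.
Mark every stray visit that lies on a trail and is within distance $r$ of that trail's line.
Then the expected number of marked visits is at most $\epsilon|Q|$.
\end{proposition}
\textit{Proof:\,}
Otherwise infinitely many directions fail with the same $r$ and $\epsilon$.
Fix $I>4c/\epsilon$ of them, no two parallel.
Loads in disjoint squares can be combined, so for every $k$ and every sufficiently large $Q$ there is a load for the $i$th direction whose set $X_i$ of marked visits has $\E|X_i|>\epsilon|Q|/2$.
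Thus $\sum\E|X_i|>2c|Q|$, whereas $Q$ has only $c|Q|$ visits in expectation.
We reach a contradiction by showing that, after a few marks are removed, the $X_i$ are nearly disjoint.
Choose, in this order, $H$ large, $\zeta$ small, $\xi$ small, $M$ large, $k$ large, and $Q$.

First remove the marks at pixels having more than $H$ visits.
The density of such visits tends to 0 as $H$ grows.
Two strips of width $2r$, in different ones of our directions, now share at most $H'$ marked visits, where $H'$ depends only on $H$, $r$, and the directions.
Attach each mark of $X_i$ to one trail of load $i$ that caused it.

Cut each trail wherever $\lfloor\tau/\xi\rfloor$ changes, making at most $2/\xi$ pieces, and keep the pieces that contain a stray visit.
On these $|u|\le2\xi$, by Proposition~\ref{prop:clock}(a).
Each load has at most $wc|Q|/k$ trails in expectation.
So the right side of Proposition~\ref{prop:clock}(c), summed over all kept pieces, has expectation at most
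\[
Iw\Big(\frac{2cR_M}{\xi k}+2\xi c+\langle\delta_M\rangle\Big)|Q|\ \le\ \zeta^2|Q|.
\]
Hence for some integer $R$ with $M/2\le R\le R_M$ the expected sum of $d_R$ over these pieces is at most $2\zeta^2|Q|$.

Divide the pieces into \textit{blocks} of $R$ consecutive visits, and call a block \textit{quick} if its duration $d_R$ is at most $\zeta R$.
Remove three more kinds of marks.
\begin{itemize}
\item Those on the leftover ends of pieces. Their expected number is at most $2IwcR_M|Q|/(\xi k)$.
\item Those on blocks that are not quick. Their expected number is at most $2\zeta|Q|$.
\item Those at pixels $x$ with $Z_R(x)>2cR^2\int\phi$. The density of visits to such pixels tends to 0 as $R$ grows, by the ergodic theorem.
\end{itemize}
In all, the expected number of marks removed is an arbitrarily small multiple of $|Q|$.

Let $\sigma$ be a quick block of load $i$ that still has a mark, at a pixel $x$.
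Consider $\sigma$ together with the quick blocks of another load $j$ that share a visit with it.
All lie within $2R$ of $x$.
By (\ref{eq:smooth}), $P_{R,x}\le\exp(4)P_{R,y}$ when $|x-y|\le2R$.
So the time interval spanned by each of these blocks, apart from its first visit, has $P_{R,x}$-measure $O(\zeta)$.
All of the intervals meet that of $\sigma$, so three of them cover the rest.

Each visit within $2R$ of $x$ has $P_{R,x}$-measure $\Omega(1/(cR^2))$.
Thus the blocks together contain $O(\zeta cR^2)$ distinct visits, and there are $O(w\zeta cR)$ blocks.
At most $H'$ visits carry both a mark of $\sigma$ and a mark of a given one of the others.
Load $i$ has at most $wc|Q|/R$ blocks in expectation, so for the remaining marks
\[
\E|X_i\cap X_j|=O(\zeta w^2c^2H')\,|Q|.
\]
For small $\zeta$ it follows that $\E|\bigcup X_i|>c|Q|$, which is impossible.
$\Box$

\section{A Difficult Image}\label{sec:image}

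The image consists of long thin wires.
On magnifying a typical point one sees nearly straight parallel wires, whose direction changes with the magnification.
Whenever the direction swings across the front of a sweep, that sweep must approach the point from the opposite end of the wire, which requires a detour.
The swings can be tiny, so they use up almost no area.

\subsection{Twisted Wires}

Let $m=\lceil10^{10}wc\rceil$ and $\eta=10^{-10}/w$.
Choose $N\ge0$ \textit{major} sweeps $A_1,\ldots,A_N$ so that the remaining, \textit{minor}, sweeps have total density at most $\eta$.
Measure angles from a direction for which Proposition~\ref{prop:stray} holds, and number the major sweeps so that their fronts have angles $0\le\alpha_1\le\cdots\le\alpha_N<\pi$.
Put
\[
G=4N+4,\qquad J=G(2mN+2),\qquad \kappa=\frac1{100J},\qquad D=1000G.
\]
Fix a finite family of disjoint discs inside the unit square with total area at least $1-\kappa$.
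Let $a$ be the least of their radii, and let $\beta=\kappa a/100$.
A \textit{round} is the list of angles
\[
0,\ \ (\alpha_1+\beta,\ \alpha_1-\beta)^m,\ \ldots,\ (\alpha_N+\beta,\ \alpha_N-\beta)^m,\ \ \pi/2,
\]
where the exponent denotes repetition.
Each pair $(\alpha_i+\beta,\alpha_i-\beta)$ is a \textit{swing} for $A_i$.
Let $\theta_1,\ldots,\theta_J$ be $G$ rounds in succession, and call the indices \textit{levels}.
Put $\theta_0=0$ and $\lambda_j=|\theta_j-\theta_{j-1}|/(70G)$.
The angle varies by less than 7 per round, so $\sum\lambda_j\le1/10$.

Let $\epsilon>0$ be sufficiently small in terms of everything so far.
In this section the constants implied by $O$ and $\Omega$ are absolute.
We choose lengths from the smallest up, starting with $b_{J+1}=D$.
Given $b_{j+1}$, choose $\lceil wc/\epsilon\rceil$ \textit{candidates} $(r,k)$ for level $j$ such that
\begin{itemize}
\item the intervals $[r,4k]$ are disjoint, $r\ge2b_{j+1}$, and $k\ge r/\epsilon$;
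\item Proposition~\ref{prop:retreat} holds for each major sweep, with tolerance $\epsilon$, for retreats of at least $\beta k/2$;
\item Proposition~\ref{prop:stray} holds for direction 0, distance $2r$, tolerance $\epsilon/w$, and this $k$.
\end{itemize}
Then choose $b_j$ so that $h_j=\kappa ab_j$ is at least $k/\epsilon$ for each candidate.
One candidate $(r_j,k_j)$ will be selected later.
Finally, let $Q$ be a square of side at least $b_1/\epsilon$.

The level 0 \textit{heart} is the square concentric with $Q$ having half its side.
For $j=1,\ldots,J$, tile the plane with squares of side $b_j$, and put a scaled copy of the disc family in each tile that lies inside a heart of level $j-1$.
These are the discs of level $j$.
If such a disc has radius $\rho$, its \textit{core} and \textit{heart} are the concentric discs of radii $(1-\lambda_j)\rho$ and $(1-\lambda_j-\kappa)\rho$.
Everything within $h_j$ of the heart is in the core.
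Passing from the hearts of level $j-1$ to those of level $j$ loses at most a fraction $2\lambda_j+4\kappa$ of the area, so the hearts of level $J$ have total area at least $|Q|/8$.

Start with lines of direction 0 spaced $D$ apart, numbered consecutively.
In step $j=1,\ldots,J$, \textit{twist} every disc of level $j$: rotate its core about its center through $\theta_j-\theta_{j-1}$, and rotate each circle of the surrounding annulus through an angle that falls linearly to 0 at the outside.
Let $\Psi$ be the homeomorphism of the plane obtained from all $J$ steps.
\textit{Wire} $v$ is the image under $\Psi$ of the part of line $v$ in $Q$.
By induction, after step $j$ the wires cross each core of level $j$ as chords of direction $\theta_j$ spaced $D$ apart, with at most one chord per wire.

The inverse of a twist stretches distances by a factor of at most $1+70G$.
An annulus is untouched by later steps and lies within a core of each earlier level.
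So at almost every point at most one of the steps fails to be a local isometry, and $\Psi^{-1}$ has Lipschitz constant at most $71G$.
Let $f_0$ be the affine function equal to $v+\frac12$ on line $v$.
Then $f=f_0\circ\Psi^{-1}$ has Lipschitz constant less than $1/10$.

Color each pixel by the parity of $\lfloor f\rfloor$ at its center.
Then $\lfloor f\rfloor$ is constant on each figure.
The pixels whose closed unit squares meet wire $v$ form a connected set on which $\lfloor f\rfloor=v$.
Hence each wire lies in one figure, and different wires lie in different figures.

Let $W_v$ be the part of wire $v$ inside the hearts of level $J$, let $W=\bigcup W_v$, and let $\nu$ denote length.
The radii of these hearts are much larger than $D$, so
\begin{equation}\label{eq:length}
\nu(W)\ge|Q|/(16D).
\end{equation}
Let $\ell_j(p)$ be the line through $p$ with direction $\theta_j$.

\begin{proposition}\label{prop:geometry}
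Let $p\in W_v$. Whichever candidates are selected:
\begin{enumerate}
\item[(a)] $W_v\cap B(p,h_j)$ lies within $2b_{j+1}$ of $\ell_j(p)$.
\item[(b)] $\nu(W_v\cap B(x,\rho))\le48\rho$ for all $x$ and $\rho$.
\item[(c)] Suppose $\theta_j=\pi/2$ and $\rho\ge b_j$, and divide a line of direction 0 into unit intervals. The points of $B(p,\rho)$ that are within $b_{j+1}$ of $W_v$ project orthogonally into $O(\epsilon\rho)$ of the intervals.
\item[(d)] Suppose levels $j,j+1$ form a swing for $A_i$, and $k_{j+1}\le\rho\le2k_j$. Then $W_v\cap B(p,2\rho)$ lies within $\rho/4$ of the line through $p$ with direction $\alpha_i$.
\end{enumerate}
\end{proposition}
\textit{Proof:\,}
The steps after step $j$ move a point only within its disc of level $j+1$, hence by at most $b_{j+1}$ in all.
Since $B(p,h_j)$ lies in a core of level $j$, this gives (a).

Let $W_v^j$ be the union of the chords of wire $v$ in the cores of level $j$, just after step $j$, with $W_v^0$ the original line.
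We prove (b) for every $W_v^j$, which suffices since $W_v\subseteq W_v^J$.
Let $i\le j$ be the last level with $b_i>\rho$, or 0 if there is none.
Steps $i+1,\ldots,j$ produce $W_v^j$ from part of $W_v^i$ by moving pieces rigidly a distance at most $\rho$.
So it is enough to bound the length of $W_v^i$ in $B(x,2\rho)$, which is trivial for $i=0$.
If $i>0$ and this disc meets a disc of level $i$, then before step $i$ the wire met $B(x,6\rho)$ in at most one straight segment.
The discs of level $i$ that meet $B(x,2\rho)$ and have radius at most $2\rho$ lie inside $B(x,6\rho)$, so they contribute at most $12\rho$.
By comparing areas, at most 9 larger ones meet $B(x,2\rho)$, and each contributes at most $4\rho$.

Each point in (c) is within $2b_{j+1}$ of a chord of $W_v^j$ that meets the heart of its disc and lies in $B(p,3\rho)$.
Such a chord has length at least $h_j$, so there are $O(\rho/h_j)$ of them.
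Each projects to a point, and $1\le b_{j+1}\le\epsilon h_j$, which gives (c).

For (d), if $2\rho\le h_{j+1}$ then (a) bounds the distance by $2b_{j+2}+2\beta\rho\le\rho/4$.
Otherwise step $j+1$ moves points by at most $\beta b_{j+1}=h_{j+1}/100\le\rho/50$, and later steps move them by at most $b_{j+2}\le\epsilon\rho$.
Since $B(p,2\rho)$ lies in a core of level $j$, the distance is at most $2(\rho/50+\epsilon\rho)+2\beta\rho\le\rho/4$.
$\Box$

\medskip
Part (b) and the Vitali lemma, applied to each wire, give the following \textit{covering rule}.
Suppose each point $p$ of a measurable set $P\subseteq W$ has a radius $\rho_p\in[1,4k_1]$.
Then there is a finite $P'\subseteq P$ with $\sum_{p\in P'}\rho_p\ge\nu(P)/240$, such that the discs $B(p,\rho_p)$ for points of $P'$ on the same wire are disjoint.

\subsection{Counting Copies of Labels}

\textit{Proof of Theorem~\ref{thm:main}:\,}
By (U), the pattern in $Q$ occurs in a $w$-universal schedule.
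For each possible pattern fix one occurrence, color that whole mesh using the corresponding translate of $f$, and restrict the resulting sets $T_F$ to $Q$.
This gives each wire $v$ an origin $o_v$ and a set $T_v$ of visits to $Q$, with no visit in more than $w$ of the sets.

A pair $(v,e)$ with $e\in T_v$ is a \textit{copy}, and its \textit{offset} is the distance from $x(e)$ to $W_v$.
The expected number of copies is at most $wc|Q|$.
So for each level $j$ we can select a candidate $(r_j,k_j)$ such that
\begin{equation}\label{eq:gap}
\E\#\{\text{copies with offset in }[r_j,4k_j]\}\le\epsilon|Q|.
\end{equation}

\medskip\noindent\textit{Discarding irregular points.}
First discard the points of each $W_v$ within $3k_1$ of $o_v$.
There are $O(\sqrt{|Q|})$ wires and $k_1\le\epsilon\sqrt{|Q|}$, so by Proposition~\ref{prop:geometry}(b) this removes length $O(\epsilon|Q|)$.
For each remaining $p\in W_v$ fix a trail $\pi_p$ in $T_v$ that ends at the pixel of $p$ and begins at $o_v$ or on the border of $Q$, using one trail per pixel.
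It begins farther than $2k_1$ from $p$.

A \textit{$j$-crossing} is a consecutive part of $\pi_p$ that begins at distance at least $2k_j$ from $p$, ends at distance at most $k_j$, and has its other visits strictly between these distances.
It lies in $B(p,3k_j)$ and has at least $k_j$ visits.

Discard $p$ if some $j$-crossing has a visit farther than $\beta k_j/10$ from $\ell_j(p)$.
In that case this visit and the next $\lfloor\beta k_j/20\rfloor$ visits of $\pi_p$ lie in $B(p,3k_j)$.
By Proposition~\ref{prop:geometry}(a) their offsets are at least $\beta k_j/20-2b_{j+1}\ge r_j$, and they are at most $3k_j$.
The covering rule and (\ref{eq:gap}) show that the expected length discarded for each $j$ is $O(\epsilon|Q|/\beta)$.

Also discard $p$ if some $j$-crossing lies in a major sweep and retreats at least $\beta k_j/2$.
For a given level and sweep, the covering rule turns a set $P$ of such points into a load with total retreat $\Omega(\beta\nu(P))$.
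By Proposition~\ref{prop:retreat} the expected length is again $O(\epsilon|Q|/\beta)$.

Call the remaining points \textit{regular}.
By (\ref{eq:length}) and the choice of $\epsilon$, their expected length is at least $|Q|/(32D)$.
For regular $p$, every $j$-crossing stays within $\beta k_j/10$ of one of the two rays of $\ell_j(p)$ from $p$, and advances at least $0.9k_j$ along it toward $p$.

\medskip\noindent\textit{Dividing the trails into legs.}
Let $j$ and $j'$ be the first and last levels of round $t$.
\textit{Leg} $t$ of $\pi_p$ runs from its last visit at distance at least $2k_j$ from $p$ to its last visit at distance at least $2k_{j'}$.
The $G$ legs are disjoint and occur in order.
Since a sweep is an interval of time, at most two legs are partly inside and partly outside any given sweep.

Let $P_{t,i}$, $1\le i\le N$, be the set of regular points whose leg $t$ lies in $A_i$, and let $P_{t,0}$ be the set of those whose leg $t$ avoids all major sweeps.
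Every regular point is in at least $G-2N\ge G/2$ of these sets, so
\begin{equation}\label{eq:total}
\sum_{t=1}^G\sum_{i=0}^N\E\nu(P_{t,i})\ \ge\ \frac G2\cdot\frac{|Q|}{32D}=\frac{|Q|}{64000}.
\end{equation}
We now bound this sum from above.

\medskip\noindent\textit{Legs inside a major sweep.}
Let $p\in P_{t,i}$ with $i\ge1$, and let levels $l,l+1$ be one of the $m$ swings for $A_i$ in round $t$.
Draw the front of $A_i$ horizontally, with $u_{A_i}$ pointing up.
Take the last $l$-crossing of $\pi_p$ and the first $(l+1)$-crossing after it.
Both are in leg $t$, and all visits between them are at distances from $p$ in $[k_{l+1},2k_l]$.

If either crossing followed the upper ray of its line it would retreat at least $0.9k\sin\beta-\beta k/5\ge\beta k/2$, where $k$ is $k_l$ or $k_{l+1}$ respectively.
Since $p$ is regular, both follow lower rays.
The two lines slope in opposite senses, so these rays are on opposite sides of the vertical line through $p$.
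Hence between the crossings there is a visit within distance 1 of that vertical line.
Let $\rho\in[k_{l+1},2k_l]$ be its distance from $p$.

This visit and the next $\lfloor\rho/8\rfloor$ lie in $B(p,9\rho/8)$, at least $7\rho/8-1$ from the horizontal line through $p$.
By Proposition~\ref{prop:geometry}(d) their offsets are at least $\rho/2$, and so lie in $[k_{l+1}/2,\,3k_l]$.
The covering rule, with radii $2\rho$, gives at least $\nu(P_{t,i})/3840$ distinct copies with offsets in this range.
The ranges for different swings, in the same round or in different rounds, are disjoint.
Therefore
\begin{equation}\label{eq:major}
m\sum_{t=1}^G\sum_{i=1}^N\E\nu(P_{t,i})\le3840\,wc|Q|.
\end{equation}

\medskip\noindent\textit{Legs avoiding the major sweeps.}
Again let $j$ and $j'$ be the first and last levels of round $t$, so $\theta_j=0$ and $\theta_{j'}=\pi/2$.
For $p\in P_{t,0}$ take the last $j$-crossing, which is in leg $t$.
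The covering rule selects a load of at least $\nu(P_{t,0})/(720k_j)$ such crossings, disjoint for each wire.
The visits of each crossing project into at least $0.9k_j-1$ unit intervals of direction 0.
By Proposition~\ref{prop:geometry}(c) at level $j'$, at least $k_j/2$ of its visits have offset greater than $b_{j'+1}$.
This gives at least $\nu(P_{t,0})/1440$ distinct copies with offsets in $(b_{j'+1},3k_j]$.

By (\ref{eq:gap}), the expected number of these with offset at least $r_j$ is at most $\epsilon|Q|$.
The others are within $2r_j$ of their lines $\ell_j(p)$, by Proposition~\ref{prop:geometry}(a).
So by Proposition~\ref{prop:stray} the expected number of them at stray visits is at most $\epsilon|Q|$.
All the rest are in minor sweeps, which hold at most $w\eta|Q|$ copies in expectation.
The ranges $(b_{j'+1},3k_j]$ for different rounds are disjoint, so no copy is counted twice and
\begin{equation}\label{eq:minor}
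\sum_{t=1}^G\E\nu(P_{t,0})\le1440\,(w\eta+2G\epsilon)|Q|.
\end{equation}

By the choice of $m$, $\eta$, and $\epsilon$, inequalities (\ref{eq:major}) and (\ref{eq:minor}) make the sum in (\ref{eq:total}) less than $10^{-6}|Q|$.
This contradiction proves the theorem.
$\Box$

\section{A Faster Oblivious Algorithm}\label{sec:upper}

The usual divide-and-conquer algorithm~\cite{NaSa,Stout22} spends $\Theta(n^2)$ energy at each of $\log n$ scales.
We first find the connections without moving any labels, and then move the labels through many scales at once.

A \textit{$k$-square} is one of the $k\times k$ squares obtained by repeatedly dividing the mesh into quadrants, and $\partial S$ is the set of boundary pixels of square $S$.
Sorting, prefix sums, and graph components on $O(k)$ records take $O(\sqrt k)$ steps on a mesh with $O(k)$ processors~\cite{StoutMSF,ThKu}.
One squirrel can simulate each step by a scan, using a fixed route and $O(k^{3/2})$ time in all.
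A fixed number of such operations, done at the center of a $k$-square, is a \textit{local computation}.

\begin{proposition}\label{prop:bits}
In $O(n^2)$ time an oblivious deterministic squirrel can mark the leaders, and store in every $k$-square $S$, for every $k$, an $O(k)$-bit description of which pixels of $\partial S$ are in the same figure.
\end{proposition}
\textit{Proof:\,}
The \textit{inner partition} of $\partial S$ groups pixels joined by a one-colored path within $S$.
The \textit{outer partition} groups pixels joined by a one-colored path avoiding $S\setminus\partial S$.
Together they generate the partition into figures.
By planarity each is noncrossing, so it has the standard encoding by two bits per pixel, telling whether the pixel is the first and whether it is the last of its class around $\partial S$.
Encoding is done by sorting, and decoding by matching parentheses, so both are local computations.
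For each pixel of $\partial S$ we also record which of its neighbors have its color, and a \textit{flag} telling whether its figure has a pixel preceding $S$ in z-order.

Going up, a local computation finds the inner partition and neighbor bits of $S$ from those of its quadrants.
Going down, the outer partition of a quadrant is generated by the outer partition of $S$, the inner partitions of the other three quadrants, and the one-colored edges among boundary pixels of the quadrants.
A pixel's flag is set for a quadrant exactly when its figure meets the boundary of an earlier quadrant or contains a flagged pixel of $\partial S$.
These are also local computations.
The leaders are the pixels whose flags for $k=1$ are not set.

The squirrel carries the descriptions packed into $O(\lceil k/\log n\rceil)$ words.
For $k\ge2$ it stores them in row $k/2$ of their square, so different sizes use different rows of the mesh.
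A $k$-square takes $O(k\lceil k/\log n\rceil+k^{3/2})$ time, so all squares of that size take $O(n^2/\log n+n^2/\sqrt k)$.
The sum over the sizes is $O(n^2)$.
$\Box$

\medskip
To move the labels we use random delays, as in packet routing~\cite{LMR}.

\begin{theorem}\label{thm:upper}
A single squirrel with a fixed route and access to random bits can, in $O(n^2\log\log n)$ time and with probability at least $1-1/n$, give every pixel the z-order index of its leader.
The labels are indivisible.
\end{theorem}
\textit{Proof:\,}
Assume $n$ is large, and apply Proposition~\ref{prop:bits}.
Each leader takes its index as its label and attaches an independent uniform \textit{tag} from $\{0,\ldots,n-1\}$, which travels with the label.
Other pixels start unlabeled.

A \textit{flood} from size $k$ to size $gk$ works within each $gk$-square, whose $k$-squares we call \textit{cells}.
Each cell gathers the labels on its boundary to its center, where it also knows which boundary pixels are in the same figure.
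There follow $2g^2$ passes.
A cell that starts with the label of figure $F$ sends it in pass $1+(\mathrm{tag}\bmod g^2)$.
Any other cell sends it in the pass after first receiving it.
One copy goes to each neighboring cell of the $gk$-square into which $F$ continues, along with the position of an edge where it does so.
Finally each cell writes its labels onto all of its boundary pixels in the corresponding figures.
Thus a boundary pixel of a cell becomes labeled whenever a one-colored path in the $gk$-square joins it to one that was already labeled.

The route allows each cell to send $16k/g^2$ labels to each neighbor in each pass, and the algorithm fails if more are needed.
If $g=2$ or $g\le k^{1/4}$, the time per cell is
\[
O(k^2)+2g^2\cdot O(k^{3/2}+k^2/g^2)=O(k^2),
\]
so the flood takes $O(n^2)$ time.

Define sizes $1=n_0<n_1<\cdots<n_L=n$ by $n_{i+1}=g_in_i$.
Here $g_i=2$ while $n_i<\log^4n$, and afterwards $g_i$ is the largest power of 2 not exceeding $\min(n_i^{1/4},n/n_i)$.
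Then $L=O(\log\log n)$.
Flood from $n_i$ to $n_{i+1}$ for $i=0,\ldots,L-1$, and then again for $i=L-2,\ldots,0$.

Suppose first that there is no limit on sending.
By induction, upward flood $i$ labels every boundary pixel of an $n_i$-square that is joined to its leader within its $n_{i+1}$-square.
So the last upward flood labels the boundaries of all $n_{L-1}$-squares.
Any pixel is joined within its $n_{i+1}$-square either to its leader or to that square's boundary.
So downward flood $i$ leaves the boundaries of all $n_i$-squares labeled, and for $i=0$ this is every pixel.

In this unlimited run, the set of pixels labeled before each flood does not depend on the tags.
Hence the pass in which a given cell sends a given label is its tag modulo $g^2$, plus a number that does not depend on the tags.
At most $4k$ figures meet the cell's boundary, so for $g=2$ the limit cannot be exceeded.
Otherwise the number sent in a given pass is a sum of independent indicators with total mean at most $4k/g^2$, and $k/g^2\ge\sqrt k\ge\log^2n$.
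By the Chernoff bound it exceeds $16k/g^2$ with probability at most $\exp(-\log^2n)$.
There are $O(n^2L)$ combinations of flood, cell, and pass, so with probability at least $1-1/n$ the limit never matters.
$\Box$

\medskip
The labels are only copied, so the same algorithm performs broadcast.
Corollary~\ref{cor:main} applies to algorithms of this kind, so for them the optimal time is $\omega(n^2)$ and $O(n^2\log\log n)$.

\section{Final Remarks}\label{sec:final}

With indivisible labels, fixing the route in advance costs more than any constant factor in energy.
The difficulty is in delivering the labels.
Finding the connections and the leaders takes only linear energy, by Proposition~\ref{prop:bits}, and the lower bound holds even when the image is known.

We have not determined the exact order of growth, so Stout's question is only partly answered.
The passage to an infinite schedule gives no explicit function in Theorem~\ref{thm:main}, and the true factor may well be smaller than $\log\log n$.
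We also do not know whether the random delays in Theorem~\ref{thm:upper} can be eliminated.

Indivisibility is what allows each stored label to be assigned to one wire and given an offset.
The results of Section~\ref{sec:structure} concern only the order of the visits, so they might also be useful against algorithms that compress labels or send sums of them.
Whether such an algorithm can label images obliviously with linear energy remains open.

\end{document}
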